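# Coefficient based regularization with unlabelled centres: how much they help and how much they hurt

Claude

*Autonomous unpublished manuscript*

**Keywords:** Learning theory; Coefficient based regularization; Sample dependent hypothesis spaces; Unlabelled data; Lower bounds

**Abstract.** Unlabelled inputs can serve as extra kernel centres in coefficient based regularization, and bounds on the hypothesis error suggest that this improves learning. We determine, up to powers of $\log m$, the worst-case error of the clipped least square scheme with an $\ell^p$ penalty, $1\le p\le2$, for $m$ labelled examples and every number $N\ge m$ of centres. We assume bounded outputs, a bounded continuous kernel with singular values at most $j^{-b}$, $b>1$, and a source condition of order $0<r\le1$. For general kernels, and again for positive semi-definite ones, a single kernel and distribution give the lower bound for all large $m$, all $N$ and all regularization parameters. For the $\ell^1$ penalty and general kernels, unlabelled centres improve the worst-case exponent exactly when $r<(2b-1)/(2b+1)$, and only up to an explicit optimal number. A larger polynomial number of them is polynomially worse than none. For positive semi-definite kernels they never improve the worst-case exponent, and for $p=2$ they never worsen it.

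## 1. Introduction

Coefficient based regularization fits data by a kernel expansion and penalizes its coefficients. Let $X$ be a compact metric space, $K:X\times X\to\mathbb R$ a continuous kernel, and $\rho$ a distribution on $X\times[-1,1]$ with marginal $\rho_X$ and regression function $f_\rho$. We observe an i.i.d. sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ from $\rho$ and independent unlabelled points $x_{m+1},\dots,x_N$ from $\rho_X$. With $f_\alpha=\sum_j\alpha_jK(x_j,\cdot)$ and $1\le p\le2$, the scheme returns $f_{\mathbf z}=f_{\alpha_{\mathbf z}}$, where

$$\alpha_{\mathbf z}\in\arg\min_{\alpha\in\mathbb R^N}\big\{\mathcal E_{\mathbf z}(f_\alpha)+\lambda\,\Omega(\alpha)^p\big\},\qquad \Omega(\alpha)=N^{1-1/p}\|\alpha\|_p .\tag{1.1}$$

Here $\mathcal E_{\mathbf z}(f)=\frac1m\sum_{i\le m}(f(x_i)-y_i)^2$. The power of $N$ only rescales $\lambda>0$. Let $\pi$ denote clipping to $[-1,1]$ and $\|\cdot\|_\rho$ the norm of $L^2(\rho_X)$. We study the excess generalization error $\|\pi f_{\mathbf z}-f_\rho\|_\rho^2$.

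**Example 1.** For $N=m$ there are no unlabelled points, and (1.1) is the least square case of the scheme of Wu and Zhou [1, Example 3].

**Example 2.** For $p=1$, additional centres can only lower the minimum in (1.1), and with it the hypothesis error introduced in [1]. Theorem 9 of [1] bounds that error by a quantity that shrinks as the centres fill $X$. This is offered there as support for semi-supervised learning.

For $N=m$, learning rates were obtained for $p=1$ in [2–5] and for $p=2$ in [6,7]. With tuned Gaussian kernels, nearly optimal rates hold for every $p$ [8]. Upper bounds that benefit from unlabelled centres are given for a greedy method in [9]. For quadratic penalties, [10,11] find how many centres or random features suffice for optimal rates. The recent sharp analyses of $\ell^1$ penalties in [12,13] concern dictionaries that are not built from the sample. Unlabelled data are known to harm misspecified generative models [14], but here the model is correct. We know of no earlier result that determines how the error of (1.1) depends on $N$.

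The purpose of this paper is to find that dependence. Under the spectral and source conditions of Definition 1, the worst-case error for $p=1$ and the best $\lambda$ is, up to powers of $\log m$,

$$N^{-r}+\min\Big\{\Big(\frac{N}{m^{2b+1}}\Big)^{\frac r{1+(2b+1)r}},\ \Big(\frac{\log N}{m}\Big)^{\frac r{1+r}},\ 1\Big\}\tag{1.2}$$

for general kernels, and

$$\min\Big\{\Big(\frac{N}{m^{2b+1}}\Big)^{\frac r{1+(2b+1)r}},\ \Big(\frac{\log N}{m^{b+1}}\Big)^{\frac r{1+(b+1)r}},\ m^{-\frac{br}{1+br}}\Big\}\tag{1.3}$$

for positive semi-definite kernels. The term $N^{-r}$ is the gain anticipated in [1]. The remaining terms are nondecreasing in $N$, because a larger pool contains rare centres with which noise can be fitted cheaply. Theorems 7 and 10 give the upper and lower bounds for all $1\le p\le2$.

**Example 3.** Take $p=1$, $b=7/2$ and $r=1/2$. There are a fixed symmetric kernel and a fixed distribution for which the optimally tuned scheme has the following errors, up to powers of $\log m$.

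| Number of centres | $m$ | $m^{4/3}$ | $m^5$ | $e^m$ |
|---|---|---|---|---|
| Error | $m^{-1/2}$ | $m^{-2/3}$ | $m^{-1/3}$ | $1$ |

Several tools are borrowed. Kernel ridge regression serves as a stepping stone, as in [1, Section 4]. Projecting a correlated dictionary off a small subspace is used for the Lasso in [15]. We symmetrize a data dependent class in the manner of [16] and use the offset processes of [17]. Block diagonal designs on which no regularization parameter works well appear in [18].

## 2. The learning rate as a function of the number of centres

Define $L_Kg=\int g(t)K(t,\cdot)\,d\rho_X(t)$ on $L^2(\rho_X)$. Let $s_1\ge s_2\ge\cdots$ be its nonzero singular values, with $L_Kv_i=s_iu_i$ for orthonormal systems $\{u_i\}$ and $\{v_i\}$ of continuous functions.

**Definition 1.** Let $b>1$ and $0<r\le1$. The class $\mathcal P$ consists of the problems $(X,K,\rho)$ as above with

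$$\|K\|_\infty\le1,\qquad s_j\le j^{-b},\qquad f_\rho=(L_KL_K^*)^{r/2}g_\rho\ \text{ for some }\|g_\rho\|_\rho\le1 .$$

The subclass $\mathcal P_+$ consists of those for which $K$ is symmetric and positive semi-definite.

For $\mathcal P_+$ these are the usual conditions of kernel regression [19]. To treat both classes together, put

$$\gamma=\begin{cases}2b&\text{for }\mathcal P,\\ b&\text{for }\mathcal P_+,\end{cases}\qquad \theta=\frac2p-1,\qquad \beta=2b-\theta(\gamma-1)\in[1,2b].$$

For $N\ge m\ge3$ let $\varepsilon=\min\{\varepsilon_1,\varepsilon_2\}$, where

$$\varepsilon_1=\Big(\frac{N^\theta}{m^{2b+\theta}}\Big)^{\frac r{1+(2b+\theta)r}},\qquad
\varepsilon_2=\begin{cases}m^{-\frac{\beta r}{1+\beta r}},&p>1,\\[1mm] \min\Big\{\big(\frac{\log N}{m^\beta}\big)^{\frac r{1+\beta r}},\ m^{-\frac{(\beta-1)r}{1+(\beta-1)r}}\Big\},&p=1.\end{cases}$$

The rate to be established is

$$\Phi=\max\{\varepsilon,N^{-r}\}\ \text{ for }\mathcal P,\qquad \Phi=\varepsilon\ \text{ for }\mathcal P_+ .\tag{2.1}$$

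Note that $m^{-2br/(1+2br)}\le\varepsilon\le\Phi\le1$.

The proofs use another description of $\varepsilon$. For $D>0$ set

$$N_*(D)=\begin{cases}\min\{N,D^\gamma\},&p>1,\\ \min\{N,D^\gamma\log N,D^{\gamma+1}\},&p=1,\end{cases}\qquad W(D)=D^{1-2b}\Big(\frac{N_*(D)}D\Big)^\theta .$$

The ratio $W(D)/D$ is a minimum of nonincreasing power functions. Solving for each of them separately shows that

$$W(m\varepsilon)=m\,\varepsilon^{1+1/r}.\tag{2.2}$$

Throughout, $\Lambda=\log m$. Constants $C$, and the meaning of "large $m$", depend only on $b,r,p$. In particular they do not depend on $N$. On $\mathbb R^m$ we use $\langle h,h'\rangle_m=\frac1m\sum_ih_ih_i'$ and its norm $\|\cdot\|_m$, and we identify a function with its values at $x_1,\dots,x_m$. The covering number $\mathcal N(S,\delta)$ refers to this norm.

## 3. Error decomposition with unlabelled centres

### 3.1. Hypothesis and approximation errors

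One comparison function controls both errors.

**Lemma 2.** *Let $\mu=\Phi^{1/(2r)}$. There is $\alpha^\circ\in\mathbb R^N$, depending only on the problem and on $x_1,\dots,x_N$, such that*

$$\mathrm E\|f_{\alpha^\circ}-f_\rho\|_m^2\le C\mu^{2r},\qquad \mathrm E\,\Omega(\alpha^\circ)^p\le C\mu^{p(r-1)}.$$

**Proof.** Since $\Omega(\alpha)^2\le N\|\alpha\|_2^2$, the second bound follows from $\mathrm E\,N\|\alpha^\circ\|_2^2\le C\mu^{2r-2}$. Write $f_\rho=\sum s_i^rc_iu_i$ with $\sum c_i^2\le1$, and let $g=\sum_{s_i\ge\mu}s_i^{r-1}c_iv_i$. Then $\|g\|_\rho\le\mu^{r-1}$ and $\|f_\rho-L_Kg\|_\rho\le\mu^r$. Put $\hat h=\frac1N\sum_{j\le N}g(x_j)K(x_j,\cdot)$.

For $\mathcal P$ we have $\mu^2\ge1/N$. Take $\alpha_j^\circ=g(x_j)/N$, so that $f_{\alpha^\circ}=\hat h$ and $\mathrm E\,N\|\alpha^\circ\|_2^2=\|g\|_\rho^2$. Given $x_i$, the terms $g(x_j)K(x_j,x_i)-L_Kg(x_i)$ with $j\ne i$ are independent and centred, with second moments at most $\|g\|_\rho^2$. The term $j=i$ has second moment at most $4\|g\|_\rho^2$. Hence $\mathrm E\|\hat h-L_Kg\|_m^2\le4\|g\|_\rho^2/N\le4\mu^{2r}$.

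For $\mathcal P_+$ let $G=(K(x_i,x_j))_{i,j\le N}$ and $\alpha^\circ=(G+N\mu I)^{-1}(f_\rho(x_j))_{j\le N}$. This is kernel ridge regression on noise-free values at all $N$ points. Its residual is $\mathcal Rf_\rho$, where $\mathcal R=\mu(G/N+\mu I)^{-1}$. With $\|\cdot\|_N$ the empirical norm on these points, $N\|\alpha^\circ\|_2^2=\|\mathcal Rf_\rho\|_N^2/\mu^2$. By exchangeability it suffices to show $\mathrm E\|\mathcal Rf_\rho\|_N^2\le C\mu^{2r}$. We use

$$\|\mathcal Rh\|_N\le\|h\|_N,\qquad \|\mathcal Rh\|_N^2\le\mu\|h\|_K^2,\qquad \|\mathcal R\hat h\|_N\le\mu\|g\|_N .$$

The first and third bounds are spectral. In the second, $\|\cdot\|_K$ is the reproducing kernel Hilbert space norm, and the bound follows by comparing the ridge fit of $h$ with $h$ itself.

If $r\le1/2$, then $\|L_Kg\|_K^2\le\mu^{2r-1}$. Apply the first bound to $f_\rho-L_Kg$ and the second to $L_Kg$.

If $r>1/2$, then $\|f_\rho-L_Kg\|_K^2\le\mu^{2r-1}$. Also $\mu\ge\Phi\ge1/N$, so $\mathrm E\|L_Kg-\hat h\|_K^2\le\|g\|_\rho^2/N\le\mu^{2r-1}$. Apply the second bound to $f_\rho-\hat h$ and the third to $\hat h$. ■

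### 3.2. Capacity of the sample dependent hypothesis space

We first transfer the spectral decay to the sample, using the classical formula for an expected Gram determinant [20].

**Lemma 3.** *Let $\phi_1,\dots,\phi_n$ be i.i.d. vectors in $\ell^2$ with second moment matrix $\operatorname{diag}(s_i)$, where $s_i\le i^{-b}$. The $k$th largest eigenvalue $\nu_k$ of their Gram matrix satisfies $\nu_k\le Cnk^{-b}$ with probability at least $1-e^{-k}$.*

**Proof.** Let $E_k=\sum_{|J|=k}\prod_{i\in J}s_i$. By the Cauchy–Binet formula and expansion of the squared determinants, each principal $k\times k$ minor has expectation $k!E_k$. The sum of these minors is at least $\nu_k^k$, so $\mathrm E\nu_k^k\le n^kE_k$. Moreover

$$k^{bk}E_k\le\prod_i\big(1+(k/i)^b\big)\le\exp\Big(k\int_0^\infty\log(1+u^{-b})\,du\Big),$$

and the integral is finite. Apply Markov's inequality to $\nu_k^k$. ■

Draw further independent points $x_{N+1},\dots,x_{N+m}$ from $\rho_X$. For the rest of this section we allow them as centres too. Thus $\alpha\in\mathbb R^{N+m}$, with $\Omega$ given by the same formula, and $\|\alpha\|_1\le2\Omega(\alpha)$. Let $B_R=\{f_\alpha:\Omega(\alpha)\le R\}\subset\mathbb R^m$.

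**Proposition 4.** *Suppose $\varepsilon<1$. With probability at least $1-4e^{-m\varepsilon}$, for all $R,\delta>0$,*

$$\log\mathcal N(B_R,\delta)\le Cm\varepsilon\log(1+8R/\delta)+C\Lambda\, m\varepsilon^{1+1/r}R^2/\delta^2 .$$

**Proof.** Put $\phi(t)=(\sqrt{s_i}v_i(t))_i$ and $\psi(x)=(\sqrt{s_i}u_i(x))_i$. Since $\sum s_i<\infty$, we have $K(t,x)=\langle\phi(t),\psi(x)\rangle$ almost everywhere.

We need this on the diagonal as well. The continuous kernel $K_n(t,x)=K(t,x)-\sum_{i\le n}s_iv_i(t)u_i(x)$ defines an operator of trace norm $\sum_{i>n}s_i$. For any finite Borel partition of $X$, this norm bounds $\sum_E|\langle L_{K_n}1_E,1_E\rangle|/\rho_X(E)$, summed over the cells of positive mass. Letting the mesh tend to zero gives $\int|K_n(x,x)|\,d\rho_X\le\sum_{i>n}s_i\to0$.

Thus, almost surely, the matrix $\mathbf K=(K(x_j,x_i))_{i\le m,\,j\le N+m}$ equals $\Psi\Gamma^{T}$, where $\Psi$ has rows $\psi(x_i)$ and $\Gamma$ has rows $\phi(x_j)$. Let $D=\lceil m\varepsilon\rceil\le2m\varepsilon$. By Lemma 3, with the stated probability the singular values satisfy

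$$\sigma_k(\Psi)^2\le Cmk^{-b},\qquad\sigma_k(\Gamma)^2\le CNk^{-b}\qquad(k\ge D).$$

As $\sigma_{2k-1}(\mathbf K)\le\sigma_k(\Psi)\sigma_k(\Gamma)$, we get $\sigma_k(\mathbf K)^2\le CmNk^{-2b}$ for $k\ge2D$.

Let $V\subset\mathbb R^m$ be spanned by the first $2D$ left singular vectors of $\mathbf K$ and the first $D$ of $\Psi$. Let $\Pi$ be the projection onto $V^\perp$ and $a_j$ the $j$th column of $\Pi\mathbf K$. Then

$$\frac1N\sum_j\|a_j\|_m^2\le CD^{1-2b},\qquad \max_j\|a_j\|_m^2\le CD^{-2b}\min\{N,D^\gamma\}.\tag{3.1}$$

The first bound comes from the Frobenius norm of $\Pi\mathbf K$, and the bound $CND^{-2b}$ from its operator norm. For $\mathcal P$ the remaining bound is $\|a_j\|_m\le1$. For $\mathcal P_+$ we have $a_j=\Pi\Psi\psi(x_j)$ and $\|\psi(x_j)\|^2=K(x_j,x_j)\le1$, so $\|a_j\|_m^2\le CD^{-b}$.

Let $\zeta$ be a standard Gaussian vector in $\mathbb R^m$. Then $Z_j=m^{-1/2}\zeta\cdot a_j$ has variance $\|a_j\|_m^2$. We claim that

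$$\omega:=\mathrm E_\zeta\sup_{\Omega(\alpha)\le1}\sum_j\alpha_jZ_j\quad\text{satisfies}\quad\omega^2\le C\Lambda W(m\varepsilon).\tag{3.2}$$

If $p>1$ has conjugate exponent $p'$, the supremum equals $(\frac1N\sum_j|Z_j|^{p'})^{1/p'}$. Since $1-2/p'=\theta$, Jensen's inequality and (3.1) give

$$\omega^2\le C\big(\max_j\|a_j\|_m^2\big)^\theta\Big(\frac1N\sum_j\|a_j\|_m^2\Big)^{1-\theta}\le CW(m\varepsilon).$$

If $p=1$, then $\omega=\mathrm E\max_j|Z_j|$, so $\omega^2\le C(\log N)D^{-2b}\min\{N,D^\gamma\}$. Consider which term attains the minimum defining $N_*(m\varepsilon)$.

- If it is the first, then $N\le m^{2b}\log N$. Hence $\log N\le C\Lambda$ and (3.2) follows.
- If it is the second, (3.2) is immediate.
- For $\mathcal P$ it cannot be the third, since (2.2) would force $\varepsilon=1$. For $\mathcal P_+$ use $\max_j|Z_j|\le m^{-1/2}\|\Psi^T\Pi\zeta\|$, which gives $\omega^2\le\frac1m\sum_{k>D}\sigma_k(\Psi)^2\le CD^{1-b}$.

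This proves (3.2). Sudakov's inequality [21, Theorem 3.18] states that $\delta\sqrt{\log\mathcal N(S,\delta)}\le C\,\mathrm E\sup_{h\in S}m^{-1/2}\zeta\cdot h$ for bounded $S\subset\mathbb R^m$. Hence $\log\mathcal N(\Pi B_R,\delta/2)\le C\omega^2R^2/\delta^2$. The projection of $B_R$ onto $V$ lies in a ball of radius $2R$, which is covered by $(1+8R/\delta)^{3D}$ balls of radius $\delta/2$. Combine the two covers and use (2.2). ■

### 3.3. Sample error and the upper bound

The next lemma is a version of the chaining bound in [17].

**Lemma 5.** *Let $S\subset[-2,2]^m$ satisfy $\log\mathcal N(S,\delta)\le A+B^2/\delta^2$ for $\delta\ge1/(2m)$, where $A\ge\Lambda$. Let $\xi_i\in[-2,2]$ be independent and centred. With probability at least $1-m^{-2}$,*

$$\langle\xi,h\rangle_m\le\tfrac18\|h\|_m^2+C\big(A/m+\Lambda B/\sqrt m\big)\qquad\text{for all }h\in S.$$

**Proof.** Put $\delta_0^2=A/m+B/\sqrt m$. The claim is trivial if $\delta_0>1$. Otherwise let $\delta_k=2^{-k}\delta_0$ and $H_k=A+B^2/\delta_k^2$, and let $J\le C\Lambda$ be the first index with $\delta_J\le1/m$. Let $h^k$ be a point nearest to $h$ in a minimal $\delta_k$-net.

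By Hoeffding's inequality, a fixed $v$ has $\langle\xi,v\rangle_m>\|v\|_m\sqrt{48H_k/m}$ with probability at most $e^{-6H_k}$. Take a union bound over the values of $h^0$ and the at most $e^{2H_k}$ values of $h^k-h^{k-1}$. With the stated probability,

$$\langle\xi,h\rangle_m\le C(\|h\|_m+\delta_0)\sqrt{H_0/m}+C\sum_{k=1}^J\delta_k\sqrt{H_k/m}+\frac2m .$$

Here $H_0/m\le\delta_0^2$, and the sum is at most $\delta_0^2+JB/\sqrt m$. The claim follows. ■

Set

$$R_0=\Phi^{\frac{r-1}{2r}},\qquad \lambda_*=\Lambda^2\Phi R_0^{-p}=\Lambda^2\Phi^{1+\frac{p(1-r)}{2r}}.$$

**Proposition 6.** *Let $m$ be large and $\varepsilon<1$. Given $x_1,\dots,x_{N+m}$, let $\xi_i\in[-2,2]$ be independent and centred, and let $\chi_i:\mathbb R\to[-2,2]$ be fixed 1-Lipschitz functions. With $h_\alpha=(\chi_i(f_\alpha(x_i)))_{i\le m}$,*

$$\mathrm E\sup_\alpha\Big\{\langle\xi,h_\alpha\rangle_m-\tfrac18\|h_\alpha\|_m^2-\tfrac1{16}\lambda_*\Omega(\alpha)^p\Big\}\le C\Lambda^2\Phi .$$

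**Proof.** The expression in braces never exceeds 4, and it is negative when $\Omega(\alpha)>mR_0$. The maps $\chi_i$ do not increase covering numbers. Apply Proposition 4 and Lemma 5 to each radius $R=2^jR_0\le2mR_0$, $j\ge0$, with $A=C\Lambda m\Phi$ and $B=C\sqrt{\Lambda m}\,\Phi R/R_0$. Outside an event of probability $C/m$ we obtain, for all $\alpha$ with $\Omega(\alpha)\le mR_0$,

$$\langle\xi,h_\alpha\rangle_m-\tfrac18\|h_\alpha\|_m^2\le C\Lambda^{3/2}\Phi\Big(1+\frac{\Omega(\alpha)}{R_0}\Big)\le C\Lambda^{3/2}\Phi+C\Lambda^{-1/2}\lambda_*\Omega(\alpha)^p .$$

For large $m$ we have $C\Lambda^{-1/2}\le1/16$. The exceptional event contributes at most $C/m\le C\Phi$. ■

**Theorem 7.** *Let $1\le p\le2$ and $N\ge m\ge3$. For every problem in $\mathcal P$, respectively $\mathcal P_+$, every measurable solution of (1.1) with $\lambda=\lambda_*$ satisfies*

$$\mathrm E\|\pi f_{\mathbf z}-f_\rho\|_\rho^2\le C(\log m)^2\,\Phi .$$

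**Proof.** The error is at most 4, so we may assume that $m$ is large and $\varepsilon<1$. Write $d_\alpha=\pi f_\alpha-f_\rho$, $d=d_{\alpha_{\mathbf z}}$ and $\xi_i=y_i-f_\rho(x_i)$. Let

$$\Delta=\mathrm E\big[\|d\|_m^2+\lambda_*\Omega(\alpha_{\mathbf z})^p\big]<\infty .$$

Clipping does not increase $\mathcal E_{\mathbf z}$, and $\alpha^\circ$ does not depend on the outputs. Comparing $\alpha_{\mathbf z}$ with $\alpha^\circ$ therefore gives the error decomposition

$$\Delta\le2\,\mathrm E\langle\xi,d\rangle_m+\mathrm E\big[\|f_{\alpha^\circ}-f_\rho\|_m^2+\lambda_*\Omega(\alpha^\circ)^p\big].$$

By Proposition 6 and Lemma 2 the right side is at most $\Delta/4+C\Lambda^2\Phi$. Hence $\Delta\le C\Lambda^2\Phi$.

Let $\|\cdot\|_{m'}$ be the empirical norm at $x_{N+1},\dots,x_{N+m}$. These points are independent of $d$, so

$$\mathrm E\|d\|_\rho^2\le3\Delta+\mathrm E\sup_\alpha\Big\{2\big(\|d_\alpha\|_{m'}^2-\|d_\alpha\|_m^2\big)-\|d_\alpha\|_{m'}^2-\|d_\alpha\|_m^2-\lambda_*\Omega(\alpha)^p\Big\}.$$

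Exchanging $x_i$ with $x_{N+i}$ preserves the law of the inputs. It also preserves the family of pairs $(f_\alpha,\Omega(\alpha))$, because both points are centres. We may thus insert independent random signs $\xi_i'$ in the first difference and split the supremum in two. The last expectation is then at most

$$2\,\mathrm E\sup_\alpha\Big\{2\langle\xi',d_\alpha^2\rangle_m-\|d_\alpha\|_m^2-\tfrac12\lambda_*\Omega(\alpha)^p\Big\}.$$

The coordinates of $h_\alpha=d_\alpha^2/4$ are 1-Lipschitz functions of $f_\alpha(x_i)$, and $\|h_\alpha\|_m\le\|d_\alpha\|_m$. Proposition 6 bounds this display by $C\Lambda^2\Phi$. ■

## 4. Lower bounds on a fixed distribution

### 4.1. Construction of the kernel and the distribution

We assemble each problem from finite problems, called blocks. The parameters $\mu,P,Q,D,M$ below are integer powers of two with $\mu\le1$, $P,Q\le1/4$ and $1\le M\le D$. Unspecified kernel values and outputs are zero. Any unassigned mass is placed on one extra point.

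*Signal block* $(\mu)$. There is one point, with kernel value $\mu$ and output $\mu^r$.

*Hidden block* $(Q)$, for $Q\le4^{-b}$. A point $x^\circ$ has mass $1/2$, a point $t^\circ$ has mass $Q$, and $K(x^\circ,t^\circ)=K(t^\circ,x^\circ)=1$. Both singular values equal $s=\sqrt{Q/2}\le2^{-b}$. The output at $x^\circ$ is $s^r$.

The two kinds of noise block contain a set $U$ of $D$ points, each of mass $P/D$, on which the output is a fair random sign. They also contain a set $T$ of rare points of equal mass and total mass $Q$.

*Indefinite noise block* $(D,M,Q)$. Here $P=1/4$. Split $U$ into $M$ groups of size $D/M$, and fix a Hadamard matrix of that order. Let $T\subset\{\pm1\}^U$ consist of the vectors whose restriction to each group is plus or minus a row of this matrix. For $t\in T$ and $x\in U$ put

$$K(t,x)=K(x,t)=\kappa t_x,\qquad\kappa^2=\min\{1,4^{-b}D^{1-2b}/Q\}.$$

The average of $tt^T$ over $T$ is the identity. So there are $2D$ nonzero singular values, all equal to $\kappa\sqrt{PQ/D}\le(2D)^{-b}$.

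*Definite noise block* $(D,M,P,Q)$. Split $U$ into $D/M$ groups of size $M$. The kernel is the inner product of feature vectors in $\mathbb R^U$. The feature of $x\in U$ is $\tau\mathbf e_x$. Each group has $2^M$ rare points, with features $\kappa M^{-1/2}\sum_x\pm\mathbf e_x$, the sum running over the group. Here

$$\tau^2=\min\{1,D^{1-b}/(2P)\},\qquad\kappa^2=\min\{1,D^{1-b}/(2Q)\}.$$

There are $D$ nonzero eigenvalues, all equal to $(P\tau^2+Q\kappa^2)/D\le D^{-b}$. We also include the *reduced* block $(D,P)$, in which $T$ is omitted.

Every block satisfies Definition 1, and $|T|\le(2D)^M$. For $\mathcal P$ take all signal, hidden and indefinite noise blocks. For $\mathcal P_+$ take all signal and definite noise blocks, including the reduced ones.

Give a block with parameters $2^{j_1},2^{j_2},\dots$ a weight $w$ proportional to $\prod_i(1+|j_i|)^{-2}$, with total weight one. Multiply its masses by $w$ and its kernel by $w^{b-1}$. In signal and hidden blocks, multiply the outputs by $w^{br}$. Let $X$ be the one-point compactification of the disjoint union of the blocks, and set $K=0$ for pairs not in a common block.

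**Lemma 8.** *The two resulting problems belong to $\mathcal P$ and $\mathcal P_+$ respectively. Their kernels are symmetric and their marginals have full support.*

**Proof.** The space $X$ is homeomorphic to $\{0\}\cup\{1/k:k\ge1\}$, and each isolated point has positive mass. Since $b>1$, only finitely many pairs have $|K|$ above any positive level, so $K$ is continuous.

The operator of a block is multiplied by $w^b$. The block therefore has at most $wu^{-1/b}$ singular values of size at least $u$. Summing over blocks gives $s_j\le j^{-b}$. Finally, let $g_\rho$ be the indicator of the points with nonzero regression function. Then $f_\rho=(L_KL_K^*)^{r/2}g_\rho$. ■

### 4.2. Overfitting by rare centres

Write $A\preceq B$, or $B\succeq A$, if $A\le\Lambda^CB$ for large $m$. Every block used below has at most four parameters, all in $[m^{-C},m^C]$. Its weight therefore satisfies $w\ge\Lambda^{-9}$ for large $m$. The objective in (1.1) is a sum of separate objectives, one for each block.

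**Proposition 9.** *There is a constant $C_1$ such that, for large $m$ and all $N\ge m$, the following holds with probability at least $1-C/\Lambda$. For all*

$$\lambda\le\lambda_1:=\Lambda^{-C_1}\varepsilon^{1+\frac{p(1-r)}{2r}},$$

*every solution of (1.1) has $\|\pi f_{\mathbf z}-f_\rho\|_\rho^2\succeq\varepsilon$.*

**Proof.** *Step 1: choice of a noise block.* Let $\lceil u\rceil_2$ be the least integer power of two that is at least $u$. Put $D=\lceil m\varepsilon/\Lambda^{13}\rceil_2$, which exceeds a positive power of $m$. For $\mathcal P_+$ put $P=\lceil\max\{D^{1-b},\Lambda^{12}D/m\}\rceil_2$, so that $P\tau^2=D^{1-b}/2$.

*Case A: $p>1$ or $N\le m^{8b+4}$.* Take $M=1$ and $Q=\lceil\max\{D^{1-\gamma},\Lambda^{12}D/N\}\rceil_2$. Then

$$\kappa^2\succeq D^{1-\gamma}/Q,\qquad W(D)\preceq D^{1-2b}Q^{-\theta}.\tag{4.1}$$

There is one exception, called *Case A′*. If the class is $\mathcal P_+$ and $mQ>D/\Lambda$, we use the reduced block instead. In that case $P\preceq Q$.

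*Case B: $p=1$ and $N>m^{8b+4}$.* Take $Q=\lceil m^{-2b}\rceil_2$, and let $M$ be the largest power of two not exceeding $\min\{D,(\log N)/(2\Lambda)\}$. Then

$$|T|\le m^M\le\sqrt N,\qquad\kappa\succeq1,\qquad W(D)\preceq D^{\gamma-2b}M.\tag{4.2}$$

In all cases $P,Q\le1/4$ for large $m$. Let $S=U$ in Case A′ and $S=T$ otherwise.

*Step 2: a likely event.* For $x\in U$, let $n_x$ be the number of labelled examples at $x$ and $\bar y_x$ their mean output. Then $n:=\mathrm En_x=mwP/D\ge\Lambda^3$. With probability at least $1-C/\Lambda$ all of the following hold.

1. For all $x\in U$, $n/2\le n_x\le2n$ and $|\bar y_x|\le2\Lambda/\sqrt n$. This follows from the Chernoff and Hoeffding bounds.
2. At least $D/8$ points have $|\bar y_x|\ge1/(3\sqrt n)$. Indeed, given the inputs, the events $|\bar y_x|\ge1/(2\sqrt{n_x})$ are independent. Each has probability at least $3/16$ by the Paley–Zygmund inequality.
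3. Each $t\in S$ occurs at least $N\rho_X(t)/2$ times among the centres. The expected count is at least $\Lambda^3/2$ in Cases A and A′, and at least $wQ\sqrt N\ge N^{1/4}$ in Case B. So the Chernoff bound and a union bound apply.
4. In a definite block, call a group *clean* if none of its rare points is labelled, and let $U'$ be the union of the clean groups. Then $|U\setminus U'|\le D/32$. This follows from Markov's inequality, since the expected number of labelled rare points is at most $D/\Lambda$ in Case A and at most $2/m$ in Case B.

For indefinite and reduced blocks set $U'=U$. By item 1, $\|\bar y\|_\infty^2\preceq D/(mP)$.

*Step 3: the noise can be interpolated cheaply.* We construct $\alpha^*$, supported on the centres in $S$, such that $f_{\alpha^*}=\bar y$ on $U$ and

$$\Omega(\alpha^*)^2\preceq\frac{D^2}{mW(D)}\le\varepsilon^{1-1/r}.\tag{4.3}$$

The last inequality holds because $D\le m\varepsilon$, and hence $W(D)/D\ge\varepsilon^{1/r}$ by (2.2). We specify a total coefficient $c_t$ for each $t\in S$ and divide it equally among the centres at $t$.

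In Cases A and A′ let $q=Q$ and $q=P$ respectively. Item 3 and Hölder's inequality give $\Omega(\alpha^*)^p\le2(wq)^{1-p}|S|^{p/2}\|c\|_2^p$. As $|S|\le2D$,

$$\Omega(\alpha^*)^2\preceq q^{\theta-1}D\|c\|_2^2 .$$

The coefficients are as follows.

- In the indefinite block take $c_t=(t\cdot\bar y)/(2Dw^{b-1}\kappa)$. Then $\|c\|_2^2\preceq D/(m\kappa^2)$.
- In the definite block give the point with feature $\kappa\mathbf e_x$ the coefficient $\bar y_x/(w^{b-1}\tau\kappa)$. Then $\|c\|_2^2\preceq D^2/(mP\tau^2\kappa^2)$.
- In the reduced block take $c_x=\bar y_x/(w^{b-1}\tau^2)$. Then $\|c\|_2^2\preceq D^2/(mP\tau^4)$.

In each case $\|c\|_2^2\preceq qD^{2b}/m$. Thus $\Omega(\alpha^*)^2\preceq Q^\theta D^{2b+1}/m$, and (4.1) gives (4.3).

In Case B, $\Omega(\alpha^*)=\|c\|_1$. Consider first the indefinite block. On each group, the Hadamard coefficients of $\bar y$ have $\ell^1$ norm at most $\sqrt{D/M}\,\|\bar y\|_\infty$. The convex hull of a product is the product of the convex hulls, so $\bar y\in\sqrt{D/M}\,\|\bar y\|_\infty\operatorname{conv}T$. This yields $\|c\|_1^2\preceq D^2/(mM)$.

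In the definite block, the restriction of $\bar y$ to each group lies in $\|\bar y\|_\infty\operatorname{conv}\{\pm1\}^M$. This yields

$$\|c\|_1\le\frac DM\cdot\frac{\sqrt M\,\|\bar y\|_\infty}{w^{b-1}\tau\kappa},\qquad\text{so}\qquad\|c\|_1^2\preceq\frac{D^{2+b}}{mM}.$$

In both blocks (4.2) gives (4.3).

*Step 4: every minimizer fits the noise.* In an indefinite block, replace the coefficients of $\alpha_{\mathbf z}$ on $T$ by those of $\alpha^*$. In a definite block, do so on the clean groups and their rare points. In a reduced block, do so on $U$. Among the labelled points, only those in $U'$ change their fitted values, which become $\bar y_x$. Minimality gives

$$\sum_{x\in U'}\frac{n_x}m\big(f_{\mathbf z}(x)-\bar y_x\big)^2\le\lambda\,\Omega(\alpha^*)^p .$$

By (4.3), the right side is at most $D/(2304m)$ for $\lambda\le\lambda_1$, if $C_1$ is large enough. A point with $|f_{\mathbf z}(x)-\bar y_x|>1/(6\sqrt n)$ contributes more than $1/(72m)$, so $U'$ contains at most $D/32$ such points.

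By items 2 and 4, at least $D/16$ points of $U$ therefore have $|\pi f_{\mathbf z}(x)|\ge1/(6\sqrt n)$. Each has mass $n/m$, and $f_\rho=0$ there. The error is at least $D/(576m)\succeq\varepsilon$. ■

### 4.3. The lower bound

**Theorem 10.** *Let $b>1$ and $0<r\le1$. Each of $\mathcal P$ and $\mathcal P_+$ contains a problem, with a symmetric kernel and a marginal of full support, that has the following property. For every $p\in[1,2]$, all large $m$ and all $N\ge m$, with probability at least $1-C/\log m$,*

$$\|\pi f_{\mathbf z}-f_\rho\|_\rho^2\ge(\log m)^{-C}\,\Phi$$

*simultaneously for all $\lambda>0$ and all solutions of (1.1).*

**Proof.** Use the problems of Lemma 8. Proposition 9 gives error $\succeq\varepsilon$ for $\lambda\le\lambda_1$.

Let $\lambda>\lambda_1$. Take the signal block with the largest $\mu$ such that $4\mu^{2r+p(1-r)}\le\lambda_1$. Then $\mu^{2r}\succeq\varepsilon$. Let $x$ be its point, $y=(w^b\mu)^r$ its output, and $\alpha'$ the part of $\alpha_{\mathbf z}$ belonging to centres at $x$. Comparison with $\alpha'=0$ gives $\lambda\Omega(\alpha')^p\le y^2$. Also $|f_{\mathbf z}(x)|\le\mu\|\alpha'\|_1\le\mu\Omega(\alpha')$. Hence

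$$|f_{\mathbf z}(x)|^p\le\tfrac14y^p(y/\mu^r)^{2-p}\le(y/2)^p .$$

The error is at least $wy^2/4\succeq\varepsilon$.

It remains to treat $\mathcal P$ when $N^{-r}>\varepsilon$, which forces $N\le m^{1/r}$. Take the hidden block with $Q=\lceil1/(N\Lambda)\rceil_2$. With probability at least $1-2/\Lambda$ no centre equals $t^\circ$, and then $f_\alpha(x^\circ)=0$ for every $\alpha$. The error is at least $\frac w2(w^bs)^{2r}\succeq N^{-r}$. ■

**Remark 1.** The bound holds for all $\lambda$ on one event. It therefore covers every data dependent choice of $\lambda$, including a choice made with knowledge of $\rho$.

## 5. How many unlabelled points should be used

By Theorems 7 and 10, the worst-case error $\inf_\lambda\sup\mathrm E\|\pi f_{\mathbf z}-f_\rho\|_\rho^2$ over either class equals $\Phi$ up to powers of $\log m$. So does the optimally tuned error on the corresponding problem of Lemma 8. Substituting in (2.1) gives the following.

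**Corollary 11.** *For $N=\lceil m^a\rceil$ with $a\ge1$, these errors are $m^{-\eta(a)+o(1)}$. Here $\eta=\eta_0$ for $\mathcal P_+$ and $\eta(a)=\min\{ar,\eta_0(a)\}$ for $\mathcal P$, where*

$$\eta_0(a)=\max\Big\{\frac{r(2b+\theta-\theta a)}{1+(2b+\theta)r},\ \frac{\beta r}{1+\beta r}\Big\}$$

*and $\beta$ takes the value belonging to the class.*

For $p<2$ the two terms in $\eta_0$ meet at $\bar a=\gamma/(1+\beta r)$. For $\mathcal P$ we have $\bar ar>\eta_0(\bar a)$, because $\beta<2b$. So in either class $\eta$ strictly decreases on some interval exactly when $p<2$ and $\gamma>1+\beta r$. The scheme of Example 2 with general kernels always meets this condition.

**Corollary 12.** *Let $p=1$ and consider the class $\mathcal P$.*

1. *The exponent $\eta$ has its unique maximum at*
$$a^*=\max\Big\{1,\frac{2b+1}{2+(2b+1)r}\Big\},$$
*and $a^*>1$ exactly when $r<\frac{2b-1}{2b+1}$.*
2. *For $a\ge\frac{2b}{1+r}$ we have $\eta(a)=\frac r{1+r}<\eta(1)$.*
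3. *For $N\ge e^m$ and large $m$, the error is at least $(\log m)^{-C}$.*

**Proof.** Here $\theta=\beta=1$ and $\bar a=2b/(1+r)>1$. The function $\eta_0$ strictly decreases up to $\bar a$ and equals $r/(1+r)$ afterwards. Its decreasing branch meets the line $ar$ at $a=(2b+1)/(2+(2b+1)r)<\bar a$. Both $r$ and $\eta_0(1)$ exceed $r/(1+r)$. This proves the first two claims. For the third, $\Phi=1$. ■

**Remark 2.** For $\mathcal P_+$ the rate $\Phi$ is nondecreasing in $N$, so unlabelled centres never improve the worst-case exponent. For $p=1$ and $\log N\ge m^{1/(1+br)}$ it reaches $m^{-br/(1+br)}$. This is the classical rate $m^{-2br/(1+2br)}$ with the source exponent halved.

**Remark 3.** For $p=2$ we have $\varepsilon=m^{-2br/(1+2br)}$ for every $N$, in line with the upper bounds of [7,11] under related assumptions. The hypothesis space is the same for all $p$, so the deterioration comes from the penalty.

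## 6. Conclusions and discussions

We found the worst-case error of (1.1) for every number of centres, up to powers of $\log m$. For the $\ell^1$ penalty, the improvement suggested by the hypothesis error in [1] does occur for general kernels and rough targets, and Corollary 12 gives its exact extent. Beyond the optimal number of centres the hypothesis error still cannot increase, yet the generalization error grows. Since this happens on a fixed distribution and for every $\lambda$, no sharper error decomposition can remove the loss.

The results concern the least square loss, and the logarithmic factors are not determined. The extremal kernels are constructed on countable compact spaces. Whether Gaussian or Matérn kernels show a comparable loss under strongly nonuniform marginals is not settled here.
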